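# Computing Perfect Bayesian Equilibria with Prescribed Play

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect Bayesian equilibrium (PBE) requires rational behavior at every information set of an extensive-form game, including those that play never reaches. Konicki, Chakraborty, and Wellman state that their algorithm PBE-CFR finds a PBE of every two-player zero-sum game. We give a counterexample, and prove a stronger statement for a different algorithm.

Known exact algorithms return one refined equilibrium of their own choosing. Ours takes *any* Nash equilibrium of a zero-sum game and, in polynomial time, turns it into an exact sequential equilibrium, hence a PBE, with the same distribution over terminal nodes. More generally, a consistent assessment that is rational on its most plausible levels can be completed without changing strategies or beliefs on those levels, and without making any mistake there cheaper.

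The algorithm also applies to all two-player general-sum games. The regret left at an information set is at most the believed range of the total payoff below it, and this bound is sharp. For approximate Nash equilibria, we bound the necessary change in play independently of the size of the game, and optimally up to a constant factor.

## 1 Introduction

The Nash equilibrium (NE) is the usual starting point for predicting how strategic agents behave. In an extensive-form game (EFG), it requires optimal behavior only along the path of play. Off that path, an agent may hold to a threat that it would never want to carry out.

Refinements close this gap by enlarging the solution to an *assessment*, which pairs strategies with beliefs. The *sequential equilibrium* (SE) of Kreps and Wilson [11] requires optimal play at every information set, under beliefs that are limits of Bayesian beliefs. The *perfect Bayesian equilibrium* (PBE) of Bonanno [2] weakens the condition on beliefs to agreement with an ordering of histories by plausibility.

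Konicki, Chakraborty, and Wellman [10] propose PBE-CFR, a variant of counterfactual regret minimization (CFR) [21]. Their main theorem says that, in two-player zero-sum games, the assessment it returns is sequentially rational. Their evidence for general-sum games is experimental. The theorem is false as stated (App. A). Its goal can nevertheless be met by linear programming, since Miltersen and Sørensen [14] compute an exact SE of a zero-sum game in polynomial time.

That algorithm and its successors choose the equilibrium themselves. An analyst often has one already, obtained from a large CFR run or selected to fit observed play. This raises the question we study: can a given equilibrium be made rational off the path without changing play on it? The difficulty is that off-path beliefs and actions must be chosen together, for both players, so that every deviation remains deterred.

### 1.1 Our Contributions

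We give a polynomial-time algorithm, PBE-Complete, for two-player EFGs with perfect recall.

- **Every equilibrium outcome.** In a zero-sum game, it converts any NE into an exact SE with the same outcome. Thus NE, PBE, and SE have the same outcomes (Corollary 4.3).
- **Prescribed off-path behavior.** It preserves any number of top plausibility levels on which the input is already rational. No mistake on those levels becomes cheaper (Theorem 4.2).
- **General-sum games.** The output remains an exact NE, and its regret at each information set obeys a sharp local bound. It is an exact PBE whenever the game is constant-sum below each node of each off-path information set. The constant may vary from node to node.
- **Approximate inputs.** In a zero-sum game, a profile with regret $g$ can be repaired to have regret at most $2\delta$ at every information set, while its outcome moves by at most $g/\delta$ (Theorem 4.8).

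Section 5 gives applications and matching limits. The algorithm uses linear programming, and we do not claim the low per-iteration cost of CFR for it.

### 1.2 Further Related Work

For zero-sum games, polynomial-time algorithms are known for quasi-perfect [16], extensive-form perfect [4], normal-form proper [15, 20], and extensive-form proper equilibria [7]. Iterative methods approximate perfect equilibria [1, 6]. These concepts exclude some NE outcomes, so our theorem cannot hold for them (Proposition 5.2). With three players, it is NP-hard to decide whether a given profile belongs to an SE [8].

The closest result we know is due to Kubíček, Lisý, and Sandholm [12, Theorem 2]. They refine an equilibrium of a subgame-solving gadget without worsening its counterfactual best-response values. Their refinement places trembles only at the gadget's auxiliary information sets. Under perfect information, the equality of NE and SE outcomes in zero-sum games follows from backward induction. We know of no earlier proof for general imperfect information.

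Several ingredients have precedents. Letting a player opt out of a blueprint, and shifting payoffs by best-response values, are ideas from safe subgame solving [3, 17]. Paying a regularization penalty to the opponent appears in [18]. We solve parametric linear programs by the stable-basis method of Farina, Gatti, and Sandholm [5], also used in [7].

## 2 Technical Preliminaries

Let $G$ be a finite two-player EFG with perfect recall. It has nodes $H$, root $\emptyset$, leaves $Z$, information sets $\mathcal I_j$, action sets $A(I)$, and utilities $u_j$. Chance probabilities are positive. Running-time claims assume rational data, and all other claims hold for real data too.

Under a behavioral profile $\sigma$, node $h$ is reached with probability
$$r(h,\sigma)=r_0(h)\,r_1(h,\sigma_1)\,r_2(h,\sigma_2),$$
where $r_0$ is Nature's contribution. Put $r(I,\sigma)=\sum_{h\in I}r(h,\sigma)$.

The **outcome** of $\sigma$ is the distribution $r(\cdot,\sigma)$ on $Z$, and $\mathrm{dist}(\sigma,\sigma')$ is the total variation distance between two outcomes. Expected utility is $U_j(\sigma)$, or $U_j(\sigma\mid h)$ when play starts at $h$. The **regret** of a profile is
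$$\mathrm{Reg}(\sigma)=\sum_{j}\Big(\max_{\sigma_j'}U_j(\sigma'_j,\sigma_{-j})-U_j(\sigma)\Big).$$

Write $S(z)=u_1(z)+u_2(z)$. The **spread** $\kappa(h)$ is the maximum minus the minimum of $S$ over the leaves below $h$. In a zero-sum game $\kappa\equiv0$.

### 2.1 Perfect Bayesian Equilibrium

An assessment $(\sigma,\mu)$ includes a distribution $\mu(\cdot\mid I)$ on each information set. For $I\in\mathcal I_j$, the **believed utility** is
$$U^B_j(\sigma,\mu\mid I)=\sum_{h\in I}\mu(h\mid I)\,U_j(\sigma\mid h).$$
Let $Q(I,a)$ be the maximum of $U^B_j(\sigma_j',\sigma_{-j},\mu\mid I)$ over all $\sigma'_j$ that play $a$ at $I$. The **cost** of $a$ and the **believed regret** at $I$ are
$$\mathrm{cost}(I,a)=U^B_j(\sigma,\mu\mid I)-Q(I,a),\qquad \mathrm{Reg}(I;\sigma,\mu)=-\min_a \mathrm{cost}(I,a).$$
Believed regret thus covers deviations at $I$ and at all of $j$'s later information sets. For fully mixed $\sigma$ we use Bayesian beliefs and write $\mathrm{Reg}(I;\sigma)$.

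Suppose $\mu$ obeys Bayes' rule at reachable sets. Changing strategy from $I$ onward changes $U_j$ by $r(I,\sigma)$ times the change in believed utility. Every deviation is a combination of such changes at $j$'s first information sets. Hence:

**(F)** If believed regret is at most $\varepsilon$ at every reachable set, no player gains more than $\varepsilon$ by deviating. Conversely, an NE has zero believed regret at every reachable set.

**Definition 2.1 (SE and PBE).** An assessment is *sequentially rational* if all its believed regrets are zero. It is *consistent* if it is a limit of fully mixed profiles with their Bayesian beliefs. An SE has both properties.

A PBE is sequentially rational, obeys Bayes' rule, and is *AGM-consistent*. The last condition asks for a total preorder of histories by plausibility such that no move increases plausibility, a move preserves it exactly when it has positive probability, and the support of $\mu(\cdot\mid I)$ is the set of most plausible nodes of $I$.

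We use only two facts about PBE: every SE is a PBE [2], and every PBE is an NE, by (F). Both hold whether Bayes' rule is imposed only at reachable sets, as in [10], or on every plausibility level, as in [2].

**Definition 2.2 (Ranked Profile).** A ranked profile $(k,c)$ gives each action an integer rank $k(I,a)\ge0$ and a weight $c(I,a)>0$. At each $I$, the weights of the rank-zero actions sum to one.

The rank $k(h)$ of a history is the sum of the ranks on its path. Its weight $c(h)$ is $r_0(h)$ times the product of the weights on its path. The rank of $I$ is $\min_{h\in I}k(h)$.

The *induced assessment* plays the rank-zero actions with their weights as probabilities. Its belief at $I$ is proportional to $c(h)$ on the nodes of least rank, and zero elsewhere.

Such labelings go back to [11]. The induced assessment is consistent, because it is the limit as $\xi\downarrow0$ of the profiles proportional to $c(I,a)\xi^{k(I,a)}$. Ordering histories by rank gives its plausibility order.

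Every profile has a *default ranking*. Actions that it plays get rank zero and their probabilities as weights, and all other actions get rank and weight one. The rank-zero information sets are then the reachable ones.

**Example 2.3.** In the following zero-sum game, player 1 privately learns an equiprobable type $x$ or $y$, and chooses Out, with payoff 0, or In. After In, player 2 chooses a column of this table of player 1's payoffs.

| | $\ell$ | $r$ | $m$ |
|---|---|---|---|
| $x$ | $-3$ | $1$ | $0$ |
| $y$ | $1$ | $-1$ | $0$ |

Playing Out and $m$ is an NE, but $m$ is optimal under no belief. Replacing $m$ by the best response to the uniform belief, which is $\ell$, makes type $y$ enter. To keep the outcome, player 2 must believe in $x$ with probability exactly $1/3$ and mix $\ell$ and $r$, with $\Pr(\ell)\in[1/4,1/2]$.

## 3 Algorithm for Completing a PBE

The algorithm solves an auxiliary game built from a fully mixed **blueprint** $\beta$ and a **toll** $\delta>0$. Put
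$$s(h)=U_1(\beta\mid h)+U_2(\beta\mid h).$$

**Definition 3.1 (Toll Game).** The players play $G$, and each starts out *bound*. A bound player at $I$ has two kinds of move:

- It may *follow*, in which case Nature draws its action from $\beta(\cdot\mid I)$.
- It may *break* by choosing an action itself. It then chooses all its later actions as well.

Each player has its information from $G$ and remembers its own choices. It is not told whether the opponent has broken.

Suppose play ends at leaf $z$. If nobody broke, the payoffs are $w_j=u_j(z)$. If $j$ was the *first* to break, and did so at node $b$, they are
$$w_j=u_j(z)-\delta,\qquad w_{-j}=s(b)-u_j(z)+\delta. \tag{1}$$

So the first player to leave the blueprint pays the toll and faces a pure adversary from then on. We set $b=z$ if nobody breaks, so that $w_1+w_2=s(b)$ always.

The toll game has perfect recall. It has $O(|H|^3)$ nodes, since a copy of a node records only where each player broke.

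A strategy $\tau_j$ in the toll game, together with Nature's draws for $j$, plays $G$ using only $j$'s information and private randomness. By Kuhn's theorem it is equivalent to a behavioral strategy $\sigma_j$, its **projection**. Explicitly, $r_j(h,\sigma_j)$ is a sum over $j$'s possible breaking points on the path to $h$, including none. Each term is the product of the relevant $\tau_j$-probabilities and the $\beta$-probabilities of the followed actions. Under $\tau$, play passes through a copy of $h$ with probability $r(h,\sigma)$.

The algorithm takes a ranked profile and a level $L\ge0$, which we may assume is at most the largest rank of a history. Information sets of input rank at most $L$ are **protected**. The parameter $\xi$ is symbolic.

> **Algorithm 1: PBE-Complete**
>
> **Input:** $G$, a ranked profile $(k,c)$, and a level $L$.
>
> 1. For each protected $I\in\mathcal I_j$ and each $a\in A(I)$, compute $\mathrm{cost}(I,a)$ under the input assessment. At every leaf whose path takes $a$ at $I$, transfer this *refund* from the opponent to $j$. Call the resulting game $G'$.
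> 2. Let $\beta^\xi(a\mid I)$ be proportional to $c(I,a)\,\xi^{2k(I,a)}$.
> 3. Build the toll game of $G'$ with blueprint $\beta^\xi$ and toll $\delta=\xi$.
> 4. Restrict both players to give every move probability at least $\eta=\xi^{2L+2}$. Compute rational functions $\tau^\xi$ that are maximin strategies for all sufficiently small $\xi>0$.
> 5. Project $\tau^\xi$ to $\sigma^\xi$, and write $\sigma^\xi(a\mid I)=c^*(I,a)\,\xi^{k^*(I,a)}(1+O(\xi))$.
>
> **Return** $(k^*,c^*)$.

The output is a ranked profile. Its induced assessment is the limit of $\sigma^\xi$ with Bayesian beliefs.

For an arbitrary profile, the variant **PBE-Repair** uses the default ranking, skips step 1, takes a fixed toll $\delta$ as input, and sets $\eta=\xi$.

## 4 Theoretical Results

We begin with the running time. Proofs are in App. B.

**Theorem 4.1.** *PBE-Complete and PBE-Repair return exact rational outputs in time polynomial in the input length, with ranks written in unary.*

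Our main result is the following.

**Theorem 4.2.** *Let $G$ be any two-player EFG with perfect recall. Suppose $(k,c)$ induces an assessment $(\sigma^0,\mu^0)$ with zero believed regret at every protected set. Then the output of PBE-Complete induces a consistent assessment $(\sigma^*,\mu^*)$ with these properties.*

*(a) If $k(h)\le L$, then $k^*(h)=2k(h)$ and $c^*(h)=c(h)$. Otherwise $k^*(h)>2L$. In particular, the outcome is unchanged, as are the strategy and belief at every protected set.*

*(b) Every action at a protected set costs at least as much as before. In particular, believed regret there remains zero, and $\sigma^*$ is an NE.*

*(c) At every other information set,*
$$\mathrm{Reg}(I;\sigma^*,\mu^*)\le\sum_{h\in I}\mu^*(h\mid I)\,\kappa(h).$$

*Hence, if $\kappa(h)=0$ at all nodes of unprotected sets, $(\sigma^*,\mu^*)$ is an SE and a PBE.*

By (F), any NE with its default ranking meets the hypothesis for $L=0$.

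**Corollary 4.3.** *In a two-player zero-sum game, NE, PBE, and SE have the same outcomes. Given any NE, an exact SE with the same outcome can be computed in polynomial time, together with its beliefs and plausibility order.*

The proof of Theorem 4.2 rests on four lemmas. The first explains why the toll game is tractable even when $G$ is general-sum.

**Lemma 4.4.** *Under every profile of the toll game, the expected payoffs sum to $s(\emptyset)$.*

For the next two lemmas, let $\tau$ be a fully mixed profile of the toll game with believed regret at most $\varepsilon$ everywhere. Let $\sigma$ be its projection, with Bayesian beliefs $\mu$. For $I\in\mathcal I_j$, let $p(I)$ be the probability that $j$ breaks at $I$ when it plays $\tau_j$ against an opponent who always follows. Let $p$ be the sum of $p(I)$ over the sets of both players.

**Lemma 4.5.** *We have $p(I)\le r(I,\beta)$, $\ \mathrm{dist}(\sigma,\beta)\le p$, and*
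$$\delta p\le2\varepsilon+\min\Big\{\mathrm{Reg}(\beta),\ \sum_I p(I)\,\mathrm{Reg}(I;\beta)\Big\}.$$

So players rarely leave a good blueprint. Rationality also carries over from the toll game.

**Lemma 4.6.** *At every information set $I$,*
$$\mathrm{Reg}(I;\sigma)\le\varepsilon+2\delta+\min\Big\{\sum_{h\in I}\mu(h\mid I)\kappa(h),\ \frac{2\kappa(\emptyset)\,p}{r(I,\sigma)}\Big\}.$$

The last lemma accounts for the refunds.

**Lemma 4.7.** *Assume the hypothesis of Theorem 4.2.*

*(i) In $G'$, the input still has zero believed regret at protected sets.*

*(ii) Suppose an assessment plays as $\sigma^0$ at protected sets and has zero believed regret there in $G'$. Then its costs in $G$ at protected sets are at least those of the input. At unprotected sets, its believed regrets in $G$ and $G'$ are equal.*

Lemmas 4.5 and 4.6 also handle inputs that are not equilibria.

**Theorem 4.8.** *For any profile $\sigma^0$ and any $\delta>0$, PBE-Repair yields a consistent assessment $(\sigma^*,\mu^*)$ with*
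$$\mathrm{dist}(\sigma^*,\sigma^0)\le\frac{\mathrm{Reg}(\sigma^0)}{\delta},\qquad \mathrm{Reg}(I;\sigma^*,\mu^*)\le2\delta+\sum_{h\in I}\mu^*(h\mid I)\kappa(h)\quad\text{for all }I.$$

In a zero-sum game, a profile with regret $g$ is therefore within $O(\sqrt g)$ in outcome of a consistent assessment with believed regret $O(\sqrt g)$ everywhere. The constants do not depend on the size, depth, or chance probabilities of the game.

## 5 Applications and Limits

### 5.1 Application to Equilibrium Selection

Corollary 4.3 reduces questions about PBE outcomes to questions about the two polytopes of optimal strategies.

**Corollary 5.1.** *In a two-player zero-sum game, each of the following takes polynomial time:*

1. *deciding whether a given distribution on $Z$ is a PBE outcome, and constructing the PBE if so;*
2. *finding a PBE that maximizes the probability of a given history;*
3. *finding one PBE that reaches every history reached by any NE.*

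### 5.2 Limits of the Guarantees

**Proposition 5.2.**

1. *The bound in Theorem 4.2(c) cannot be multiplied by any constant below one.*
2. *Let $V$ be a finite set of payoff pairs on which neither coordinate is constant. NE and PBE outcomes coincide in all two-player games with payoffs in $V$ if and only if $V$ lies on a line of negative slope.*
3. *The distance bound in Theorem 4.8 is optimal up to a factor of 8, even in zero-sum games.*
4. *Corollary 4.3 fails for perfect, quasi-perfect, and proper equilibria.*

Theorem 4.2 protects a level only together with all more plausible levels. Prescriptions that skip a level are much harder to meet.

**Proposition 5.3.** *Given a two-player zero-sum game and one action at each of some information sets, it is NP-hard to decide whether an SE plays those actions. This holds even if no NE reaches any of those sets.*

## 6 Discussion

We have shown that, in two-player zero-sum games, sequential rationality can be added to any equilibrium in polynomial time without changing its outcome. In general-sum games, the only obstruction is variation in the total payoff below off-path information sets.

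This bears on the use of PBE to guide strategy exploration, as in [10]. In a zero-sum empirical game, one can first select an NE by any criterion on outcomes and then complete it. Any benefit specific to PBE must come from off-path behavior.

Lemmas 4.5 and 4.6 accept any fully mixed solution of the toll game with small believed regret, so an iterative solver can replace the linear programs when approximate guarantees suffice. We have not evaluated this experimentally. Two open questions are the exact constant in Theorem 4.8, and whether the repair can always keep the regret of the profile within a constant factor of its input value.

## References

[1] M. Bernasconi, A. Marchesi, F. Trovò. Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.

[2] G. Bonanno. AGM-consistency and perfect Bayesian equilibrium. Part I: definition and properties. *Int. J. Game Theory* 42, 2013.

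[3] N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. *AAAI*, 2014.

[4] G. Farina, N. Gatti. Extensive-form perfect equilibrium computation in two-player games. *AAAI*, 2017.

[5] G. Farina, N. Gatti, T. Sandholm. Practical exact algorithm for trembling-hand equilibrium refinements in games. *NeurIPS*, 2018.

[6] G. Farina, C. Kroer, T. Sandholm. Regret minimization in behaviorally-constrained zero-sum games. *ICML*, 2017.

[7] S. Ganzfried. Polynomial-time computation of extensive-form proper equilibria in two-player zero-sum games. arXiv:2611.07089, 2026.

[8] K. A. Hansen, P. B. Miltersen, T. B. Sørensen. The computational complexity of trembling hand perfection and other equilibrium refinements. *SAGT*, 2010.

[9] D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games Econ. Behav.* 14, 1996.

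[10] C. Konicki, M. Chakraborty, M. P. Wellman. Computing perfect Bayesian equilibria, with application to empirical game-theoretic analysis. *AAMAS*, 2026. arXiv:2602.15233.

[11] D. Kreps, R. Wilson. Sequential equilibria. *Econometrica* 50, 1982.

[12] O. Kubíček, V. Lisý, T. Sandholm. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131, 2026.

[13] N. Megiddo. On finding primal- and dual-optimal bases. *ORSA J. Computing* 3, 1991.

[14] P. B. Miltersen, T. B. Sørensen. Computing sequential equilibria for two-player games. *SODA*, 2006.

[15] P. B. Miltersen, T. B. Sørensen. Fast algorithms for finding proper strategies in game trees. *SODA*, 2008.

[16] P. B. Miltersen, T. B. Sørensen. Computing a quasi-perfect equilibrium of a two-player game. *Economic Theory* 42, 2010.

[17] M. Moravčík, M. Schmid, K. Ha, M. Hladík, S. Gaukrodger. Refining subgames in large imperfect information games. *AAAI*, 2016.

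[18] J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: finding equilibrium via regularization. *ICML*, 2021.

[19] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.* 14, 1996.

[20] B. H. Zhang, I. Anagnostides, K. Fragkia, M.-F. Balcan, T. Sandholm. The complexity of proper equilibrium in extensive-form and polytope games. arXiv:2602.10096, 2026.

[21] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

# TECHNICAL APPENDICES

## A Counterexample for PBE-CFR

As described in [10, Section 3], PBE-CFR starts from uniform strategies and beliefs and runs regret matching on believed utilities. After each iteration it applies Bayes' rule at reachable sets. At unreachable sets it uses uniform beliefs on the most plausible nodes, in an order built from the supports of the strategies. It returns the unweighted average of its $T$ strategies, with beliefs obtained by the same rule.

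Consider this zero-sum game. Nature draws $x$ with probability $4/5$ and $y$ otherwise, and neither player sees the draw. Player 1 chooses Out, giving $u_2=-1$, or In. After In, player 2 chooses $\ell$ or $r$, with
$$u_2(x,\ell)=\tfrac12,\qquad u_2(y,r)=1,\qquad u_2(x,r)=u_2(y,\ell)=0.$$

Out is always strictly better for player 1, so regret matching plays it from iteration 2 onward. Player 2's information set is then unreachable. Supports do not distinguish its two nodes, so its belief is uniform in every iteration. Under that belief $r$ is worth $1/2$ and $\ell$ is worth $1/4$, so player 2 plays $r$ from iteration 2 onward.

The average gives probability $1/(2T)$ to each of In and $\ell$. Player 2's set is therefore reachable under the average, and the returned belief is $(4/5,1/5)$. Now $\ell$ is worth $2/5$ and $r$ is worth $1/5$. The believed regret of the output is
$$\frac15\Big(1-\frac1{2T}\Big)\ge\frac1{10}\qquad\text{for every }T\ge1.$$

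The step of [10] that fails is the bound of the output's regret by the time-averaged believed regret, which here equals $1/(8T)$.

## B Omitted Proofs

### B.1 Proof of Theorem 4.1

The costs in step 1 are computed by backward induction, using (5) below.

For step 4, use the sequence form [9, 19]. A strategy is a realization plan $x$, expected payoffs are bilinear, and the restriction consists of the linear constraints $x(Ia)\ge\eta\,x(I)$. Dualizing the inner minimization makes each player's maximin problem a linear program of polynomial size. It has an optimum for all small $\xi>0$.

Let $D(\xi)$ be the product of the normalizing polynomials in step 2. A path meets each information set at most once. So the chance reach probabilities in the toll game, and the values $s(h)$, have denominators dividing $D$. Multiply the payoff matrix by $D^2$ and by a common integer denominator. All entries of the program are then integer polynomials in $\xi$, of polynomial degree and coefficient length.

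We now apply the method of [5]. Put the program in inequality form with nonnegative variables, and add slacks. Border the constraint matrix by the right-hand side and the objective. Each minor of this matrix is an integer polynomial. The determinant expansion bounds its coefficients by an integer $B$ of polynomial length.

Let $\xi_0=1/(B+2)$. On $(0,\xi_0]$ we have $B\xi/(1-\xi)<1$, so every nonzero minor has the sign of its lowest-order term. By Cramer's rule, these signs determine which column sets are primal- and dual-feasible bases. Such bases are therefore the same throughout $(0,\xi_0]$.

Find one at $\xi_0$ in polynomial time, by linear programming and [13]. Cramer's rule and interpolation give its basic solution as rational functions of $\xi$ with a common denominator. Projection is linear in the realization plan, with products of blueprint probabilities as coefficients. So step 5 also takes polynomial time.

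With real data, the finitely many minors still have constant sign near zero, so the output is still well defined. ∎

### B.2 Proof of Lemma 4.4

Consider a copy of $h$ at which nobody has yet broken. We show by backward induction that the conditional expectation of $s(b)$ is $s(h)$.

If $h$ is a leaf, or the mover breaks, then $b=h$. Otherwise the next node is drawn from $\beta$ or from Nature's distribution, and the average of $s$ over that draw is $s(h)$.

At the root this gives $\mathbb E[w_1+w_2]=\mathbb E[s(b)]=s(\emptyset)$. ∎

### B.3 Proof of Lemma 4.5

Let $F_j$ be the strategy that always follows, and let $W_j$ denote expected payoff in the toll game.

The probability that $j$ breaks first, at $h\in I$, is the product of three factors:

- $r(h,\beta)$;
- $j$'s probabilities of following before $I$ and breaking at $I$;
- the opponent's probabilities of following before $h$.

By perfect recall, the second factor is the same for all $h\in I$. The third is at most one, and equals one under $F_{-j}$. Hence $p(I)\le r(I,\beta)$, and against *any* opposing strategy,
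$$\Pr(j\text{ breaks first})\le p_j:=\sum_{I\in\mathcal I_j}p(I). \tag{2}$$

Under $\tau$, let $q(z)$ be the probability of reaching $z$ with no break. Then $q(z)\le\min\{r(z,\sigma),r(z,\beta)\}$. By (2), $\sum_zq(z)\ge1-p$. Thus $\mathrm{dist}(\sigma,\beta)\le p$.

By (F), the opponent of $j$ gains at most $\varepsilon$ by switching from $\tau_{-j}$ to $F_{-j}$. By Lemma 4.4, $j$ then loses at most $\varepsilon$. So
$$U_j(\sigma_j,\beta_{-j})-\delta p_j=W_j(\tau_j,F_{-j})\ge W_j(\tau)-\varepsilon.$$
Sum over $j$, and use $W_1(\tau)+W_2(\tau)=U_1(\beta)+U_2(\beta)$:
$$\delta p\le2\varepsilon+\sum_j\big[U_j(\sigma_j,\beta_{-j})-U_j(\beta)\big]. \tag{3}$$
The sum is at most $\mathrm{Reg}(\beta)$.

For the other bound, consider play under $(\tau_j,F_{-j})$. The induction of B.2, applied to $U_j(\beta\mid\cdot)$, gives $U_j(\beta)=\mathbb E[U_j(\beta\mid b)]$. The $j$th bracket in (3) therefore equals $\mathbb E[u_j(z)-U_j(\beta\mid b)]$.

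Plays without a break contribute zero. Given a break at $I$, the factorization above shows that $b$ is distributed as the Bayesian belief of $\beta$. From there the opponent plays $\beta_{-j}$, and $j$ uses a continuation that does not depend on which node of $I$ is $b$. The conditional gain is thus at most $\mathrm{Reg}(I;\beta)$. Weighting by $p(I)$ and summing completes the proof. ∎

### B.4 Proof of Lemma 4.6

Fix $I\in\mathcal I_j$ and a strategy $\sigma'_j$ attaining the believed regret at $I$. Let $\tau'_j$ play as $\tau_j$ until it reaches a copy of $I$. There it breaks, if still bound, and plays $\sigma'_j$ at $I$ and thereafter.

Write $\mathbb E$ and $\mathbb E'$ for expectations under $\tau$ and $(\tau'_j,\tau_{-j})$, both conditioned on reaching a copy of $I$. That event has probability $r(I,\sigma)$ under both profiles, with the same distribution over the node reached.

The projection of $\tau'_j$ is $\sigma_j$ with $\sigma'_j$ substituted from $I$ onward. Also, $\tau$ has believed regret at most $\varepsilon$ at each copy of $I$. Therefore
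$$\mathbb E'u_j-\mathbb Eu_j=\mathrm{Reg}(I;\sigma),\qquad \mathbb E'w_j-\mathbb Ew_j\le\varepsilon.$$

By (1), $w_j=u_j+t+e$, where $t\in\{-\delta,0,\delta\}$ and
$$e=\mathbf 1[\text{the opponent breaks first}]\cdot\big(s(b)-S(z)\big).$$
Hence
$$\mathrm{Reg}(I;\sigma)\le\varepsilon+2\delta+\mathbb Ee-\mathbb E'e. \tag{4}$$

Condition further on a particular copy of $h\in I$. There are three cases.

- *Player $j$ has already broken first.* Then $e=0$ under both profiles.
- *The opponent has already broken first.* Then $s(b)$ is fixed. The difference is between two averages of $S$ over leaves below $h$, so it is at most $\kappa(h)$.
- *Nobody has broken.* Under $\tau'_j$ we have $e=0$. Under $\tau$, both $s(b)$ and $S(z)$ lie between the extreme values of $S$ below $h$, so $e\le\kappa(h)$.

Averaging gives $\mathbb Ee-\mathbb E'e\le\sum_{h\in I}\mu(h\mid I)\kappa(h)$.

Finally, $|e|\le\kappa(\emptyset)$ always. By (2), the opponent breaks first with unconditional probability at most $p$ under either profile. So $|\mathbb Ee|$ and $|\mathbb E'e|$ are each at most $\kappa(\emptyset)p/r(I,\sigma)$. Substituting the two bounds into (4) proves the lemma. ∎

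### B.5 Proof of Lemma 4.7

Let $Q$ refer to the input assessment in $G$, and put $V(J)=\max_aQ(J,a)$. At a protected set $J$,
$$V(J)=U^B_j(\sigma^0,\mu^0\mid J)\le\sum_a\sigma^0(a\mid J)\,Q(J,a).$$
So each refund equals $V(J)-Q(J,a)\ge0$, and it is zero for actions that $\sigma^0$ plays.

Take any assessment that plays as $\sigma^0$ at protected sets, and a deviation by $j$ from $I$ onward. Transfers made before $I$ do not depend on the deviation. From $I$ onward the opponent collects no refunds, and neither does $j$ unless it deviates. Hence:

**(R)** The believed gain of the deviation in $G'$ equals its believed gain in $G$ plus the expected refunds it collects from $I$ onward.

*Part (i).* Start at a set of player $j$ with belief $\mu^0$, and let the opponent play $\sigma^0_{-j}$. If a later set $J$ of player $j$ is reached with positive probability, the conditional distribution on $J$ is $\mu^0(\cdot\mid J)$, whatever $j$ plays. This holds for fully mixed profiles by perfect recall, and passes to the limit by consistency.

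For a move $(J,a)$, let $Y$ be the value of $V$ at $j$'s next information set, or $u_j(z)$ if there is none. Continuations at distinct next sets can be chosen independently, so
$$Q(J,a)=\mathbb E[Y\mid J,a]. \tag{5}$$
Along a play from $I$, the differences $Y-V(J)$ over $j$'s moves telescope to $u_j(z)-V(I)$. Taking expectations, for every $\sigma'_j$,
$$U^B_j(\sigma'_j,\sigma^0_{-j},\mu^0\mid I)-V(I)=-\,\mathbb E\sum_{(J,a)}\big(V(J)-Q(J,a)\big),$$
where the sum runs over $j$'s moves from $I$ onward.

For protected $I$, the left side is the believed gain in $G$. Every summand on the right is nonnegative, and the refunds are the summands at protected sets. By (R), the gain in $G'$ is at most zero.

*Part (ii).* Let $I$ be protected. A deviation beginning with $a$ collects at least the refund of $(I,a)$, and gains at most zero in $G'$. By (R), it loses at least that refund in $G$. The refund is the input's cost of $a$.

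Now let $I$ be unprotected. Every node of a later set of $j$ descends from a node of $I$, and ranks do not decrease along paths. So all those sets are unprotected, and deviations from $I$ collect no refunds. By (R), the believed regrets agree. ∎

### B.6 Proof of Theorem 4.2

We work in $G'$. It has the same spreads as $G$, because refunds are transfers. Implied constants may depend on the input but not on $\xi$.

*Accuracy of $\tau^\xi$.* By Lemma 4.4 and the minimax theorem, $\tau^\xi$ is an NE of the restricted toll game. It reaches every information set. Its continuation at each set is therefore optimal among restricted continuations, since otherwise substituting a better one would be a profitable restricted deviation.

Any continuation becomes restricted when each probability $\pi(a\mid J)$ is replaced by $\eta+(1-\eta|A(J)|)\pi(a\mid J)$. This changes its believed utility by $O(\eta)$. So Lemmas 4.5 and 4.6 apply with
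$$\varepsilon=O(\eta)=O(\xi^{2L+2}).$$

*Probability of breaking.* We have
$$r(h,\beta^\xi)=c(h)\,\xi^{2k(h)}\big(1+O(\xi^2)\big).$$
Thus $\beta^\xi$ and its beliefs are within $O(\xi^2)$ of $(\sigma^0,\mu^0)$. Believed regret is a maximum of finitely many polynomials in the assessment, so it is Lipschitz. By Lemma 4.7(i), $\mathrm{Reg}(I;\beta^\xi)=O(\xi^2)$ at protected sets.

At unprotected sets, believed regret is bounded and $p(I)\le r(I,\beta^\xi)=O(\xi^{2L+2})$. Lemma 4.5 now gives
$$\xi\,p\le O(\xi^2)\,p+O(\xi^{2L+2}),\qquad\text{so}\qquad p=O(\xi^{2L+1}).$$

*Part (a).* Since $\mathrm{dist}(\sigma^\xi,\beta^\xi)\le p$,
$$r(h,\sigma^\xi)=c(h)\,\xi^{2k(h)}\big(1+O(\xi^2)\big)+O(\xi^{2L+1}).$$
The leading term of the left side is $c^*(h)\xi^{k^*(h)}$. This proves the claims about ranks and weights.

The outcome is given by the weights of the rank-zero leaves, so it is unchanged. At a protected set, the nodes of least rank and their weights are unchanged, and so is the belief. For such a node $h$ and an action $a$ of input rank zero,
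$$\sigma^*(a\mid I)=c^*(ha)/c^*(h)=\sigma^0(a\mid I).$$
These probabilities sum to one, so the strategy is unchanged as well.

*Parts (b) and (c).* At a protected set, $r(I,\sigma^\xi)=\Omega(\xi^{2L})$, so $p/r(I,\sigma^\xi)\to0$. Let $\xi\to0$ in Lemma 4.6. Its second bound gives zero believed regret in $G'$ at protected sets, and its first bound gives (c) in $G'$.

Lemma 4.7(ii) then yields the cost inequality and (c) in $G$. By (a), every reachable set is protected, so $\sigma^*$ is an NE by (F). ∎

### B.7 Proof of Theorem 4.8

As in B.6, Lemmas 4.5 and 4.6 apply with $\varepsilon=O(\xi)$. Lemma 4.5 gives
$$\mathrm{dist}(\sigma^\xi,\beta^\xi)\le\frac{\mathrm{Reg}(\beta^\xi)+2\varepsilon}{\delta}.$$
Let $\xi\to0$ here and in the first bound of Lemma 4.6. Since $\beta^\xi\to\sigma^0$, both claims follow by continuity. ∎

### B.8 Proof of Corollary 5.1

The optimal realization plans form polytopes $X^*$ and $Y^*$, over which one can optimize by linear programming. The equilibria are the pairs in $X^*\times Y^*$ [9, 19]. By Corollary 4.3, it suffices to solve each problem for NE.

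For item 2, maximize $r_1(h,\cdot)$ over $X^*$ and $r_2(h,\cdot)$ over $Y^*$ separately. For item 3, average each player's maximizers over all $h$.

For item 1, let $q$ be the given distribution. At each set $I$ that $q$ reaches, compute the conditional action probabilities $q(a\mid I)$. Add the linear constraints $x(Ia)=q(a\mid I)\,x(I)$ to the owner's polytope. Accept if there is a feasible pair and the pair found has outcome $q$.

If some NE has outcome $q$, it is feasible. Every feasible pair then has outcome $q$, by induction down the tree, because it agrees with that NE at each node reached. So the test is correct. ∎

### B.9 Proof of Proposition 5.2

For payoff pairs $v<v'$, strict in both coordinates, define an entry game. Player 1 chooses Out, giving $v$, or In. After In, player 2 chooses Fight, giving $v$, or Yield, giving $v'$. Then (Out, Fight) is an NE, and every NE with outcome Out plays Fight with probability one.

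*Item 1.* Take $v=(0,0)$ and $v'=(a,1-a)$ with $0<a<1$. At player 2's node the spread is 1, and the believed regret of Fight is $1-a$. Let $a\to0$.

*Item 2.* If $V$ lies on a line of negative slope, a positive affine change of $u_2$ makes the game zero-sum, and Corollary 4.3 applies. Otherwise $V$ lies on a line of positive slope, or its convex hull has interior. In both cases the hull contains some $v<v'$. Realize these by lotteries in the entry game. Then Out is an NE outcome but not a PBE outcome.

*Item 3.* Let $0<g<4\delta$. With probability $g/(4\delta)$, player 1 chooses between zero-sum payoffs $0$ and $4\delta$. Otherwise the game ends. Choosing $0$ has regret $g$. Believed regret at most $2\delta$ requires probability at least $1/2$ on the other action, which moves the outcome by at least $g/(8\delta)$.

*Item 4.* In the zero-sum matrix game with rows $(0,0)$ and $(0,1)$, the top-left cell is an NE outcome. The top row is weakly dominated, so none of these refinements plays it. ∎

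### B.10 Proof of Proposition 5.3

We reduce from 3-SAT. Nature uniformly picks a *test*, which is a variable or a clause. For a clause, it also picks one of the three literals uniformly. Player 1 sees only the test and chooses Out or In. Player 2 sees only the variable concerned and assigns it a truth value.

After Out, the payoff is 0. After In, player 1 pays 2 and, learning nothing further, chooses Pass or Bet. Pass adds nothing to the payoff.

- In a clause test, Bet wins 1 if the literal is false and loses 3 otherwise.
- In a variable test, Bet is followed by naming a truth value. It wins 1 for a match and loses 4 otherwise.

Prescribe Pass in every clause test and Bet in every variable test.

In yields at most $-1$, so every NE plays Out at every test. Player 2 is then indifferent and may set each variable $v$ true with any probability $q_v$. Player 1's own tremble is common to all nodes of its information set after In. So consistency forces its belief there to be given by Nature's draw and $q$.

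It follows that Bet is optimal in the test of $v$ exactly when $q_v\le1/5$ or $q_v\ge4/5$. Pass is optimal in a clause test exactly when its literals are true with average probability at least $1/4$.

A satisfying assignment meets all these conditions, and gives an SE when player 1 names the assigned values. Conversely, suppose $q$ meets them, and round it to the nearest assignment. A falsified clause would have average probability at most $1/5$, which is less than $1/4$. So the rounded assignment satisfies the formula. ∎
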